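\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\Iuniv}{\mathcal I}
\newcommand{\calN}{\mathcal N}
\newcommand{\Sch}{\mathscr A}
\newcommand{\Des}{\mathscr D}
\newcommand{\Rfam}{\mathfrak R}
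\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\one}{\mathbf 1}
\newcommand{\proofidea}{\par\medskip\noindent\textit{Proof idea.}\ }
\title{Dynamic $e$-closure with data-dependent arrivals: explicit complete classes and history-dependent mergers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a continuously running experiment, earlier results often decide which hypothesis is tested next. The dynamic $e$-closure principle of de Heide (2026) assumes deterministic arrivals, and its converse certifies a procedure by that procedure's own loss. We strengthen both directions. The principle holds for every adapted arrival process on a countable universe. For procedures computed from arbitrarily dependent coordinate $e$-processes with predictable arrivals, we then identify all the certificates that are ever needed. They are the values of portfolios that buy a coordinate when its hypothesis arrives and afterwards may only sell it. A procedure controls stopped FDR if and only if it is contained in the closure of such values. It controls SupFDR if and only if it is contained in the closure of the cash that such portfolios set aside permanently. If the truth of a new hypothesis may depend on earlier data, the same holds with projective systems of portfolios. We also determine all admissible history-dependent mergers of $e$-processes. Stopped closed eBH and the globally weighted closure turn out to be inadmissible. We give the unique admissible enlargement of each, and construct admissible SupFDR procedures.
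\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

An experiment that runs for years rarely follows a list of hypotheses drawn up on its first day. A trial replaces an arm that has failed, or opens a second dose of a promising treatment. The evidence on current hypotheses then determines when the next hypothesis arrives and what it says.

Closure reduces multiple testing to the construction of evidence against intersections \citep{Marcus1976,Xu2025}. \citet{deHeide2026} extends this reduction to a growing family whose evidence keeps changing. Her main theorem concerns deterministic arrivals. It states that a procedure controls the false discovery rate (FDR) at all stopping times exactly when it is contained in the closure of a coherent collection of intersection $e$-processes. Time-monotone collections play the same role for SupFDR, the expected largest false discovery proportion over time.

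The converse in that theorem uses the normalized loss of the procedure as its certificate. This certificate is an $e$-process because the procedure is assumed valid. It therefore does not tell us which procedures are valid, or whether a given one can be enlarged. Explicit certificates are classified there only when they are functions of the current coordinate values. Random arrivals, history-dependent mergers and a dynamic complete-class theory are listed as open problems \citep[Section~8.2]{deHeide2026}.

We address all three. Regard each coordinate $e$-process as the price of an asset. The asset can be bought at price one when its hypothesis arrives, and sold later, in parts, at times that depend on the whole experiment. Proceeds may be spent on later arrivals. We prove that every valid way of combining $e$-processes is dominated by a portfolio of this kind. Both error criteria thus become deterministic inequalities between a procedure's losses and portfolios that are valid by construction.

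\subsection{Motivating example: a platform trial that chooses its next arm}

In the shared-control trial of \citet[Section~5]{deHeide2026}, arms open at prespecified times. Suppose instead that a committee picks the next treatment from a list after seeing the interim results. Each listed hypothesis is true or false from the outset, but the active set is random. The committee might also choose a dose from a continuum. Then the truth of the hypothesis tested in the fifth arm is itself random, although it is settled before that arm recruits. We treat both situations, and show that they admit different classes of valid procedures.

\subsection{Main contributions}

\begin{enumerate}
\item \textbf{Closure principles with explicit certificates.} Theorem~\ref{thm:adapted} removes deterministic arrivals from both directions of the dynamic principle, by a short argument. Our main result, Theorem~\ref{thm:main}, characterizes the procedures based on coordinate $e$-processes that control stopped FDR or SupFDR under arbitrary dependence. The procedure may be any Borel function of the history, and neither time nor the number of hypotheses is bounded. The result strengthens the known converse even for a fixed finite family.
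\item \textbf{History-dependent mergers.} The admissible mergers are exactly the portfolios that never sell at price zero (Theorem~\ref{thm:mergers}). As a consequence, de Heide's cross-horizon rigidity theorem extends beyond pointwise mergers (Corollary~\ref{cor:rigidity}).
\item \textbf{Admissible procedures.} Closed eBH is admissible for a single analysis \citep{SunWang2026}, but its stopped version is not. Theorem~\ref{thm:admissible} gives its largest valid enlargement, does the same for two open-ended closures, and gives admissible SupFDR procedures.
\item \textbf{Reinvestment.} With bounded evidence, the globally weighted closure certifies only sets of bounded size. Reinvesting in new arrivals allows a positive fraction of all hypotheses to be certified (Section~\ref{sec:reinvest}).
\end{enumerate}

\subsection{Related work}

The $e$-closure principle and its normalized-loss converse are due to \citet{Xu2025}. \citet{XuFischerRamdas2026} give an online version with one $e$-value per hypothesis. The framework and terminology used here are those of \citet{deHeide2026}. For stopped FDR see also \citet{WangDandapanthulaRamdas2025}, and for SupFDR see \citet{XuRamdas2022}.

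The closest complete-class result is that of \citet{SunWang2026}. For one vector of arbitrarily dependent $e$-values, they show that every FDR procedure is dominated by an admissible closure of weighted means. \citet{Wang2025} shows that weighted means, with a constant term allowed, are the admissible mergers of such a vector. \citet{VovkWang2024} study martingale mergers of sequential $e$-values. Our portfolios reduce to weighted means when there is one update. They reduce to martingale mergers when one hypothesis arrives at each update and its evidence is then frozen.

The validity of selling in parts is known. It underlies the adjusters of \citet{Dawid2011}. \citet[Lemma~4.4]{Tavyrikov2026} use stopping weights that depend on all coordinates to calibrate Simes' test for a fixed family. What we add is the converse, together with arrivals and reinvestment. In mathematical finance, an $e$-process resembles an American option that can be bought at price one. \citet{BayraktarZhou2016} prove hedging dualities with such options, liquidated in parts. They assume a finite horizon, purchases at time zero, bounded payoffs and, under model uncertainty, continuity conditions. Our setting has unbounded prices, discontinuous losses, repeated purchases and no horizon.

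Our proof borrows two techniques. Its recursion is in the spirit of the concave-envelope method of \citet{BeiglbockNutz2014}. Its use of Lusin's separation theorem to obtain Borel strategies follows \citet{Clerico2024,Clerico2026a}. \citet{Clerico2026b} gives complete classes of $e$-processes under conditional constraints on the next observation. The $e$-process property imposes no such one-step constraint, which is why our portfolios cannot buy back.

\section{Setup and preliminaries}\label{sec:setup}

\subsection{Random active sets and error criteria}

Fix $\alpha\in(0,1)$, a filtration $(\F_t)_{t\ge0}$, a model $\M$, and hypotheses $H_i\subseteq\M$ indexed by $\Iuniv\subseteq\N$. Write $[n]=\{1,\dots,n\}$, $\calN(P)=\{i:P\in H_i\}$ and $H_S=\bigcap_{i\in S}H_i$. The active sets $I_0\subseteq I_1\subseteq\cdots$ are finite and \emph{random}, with $\{i\in I_t\}\in\F_t$. They need not exhaust $\Iuniv$. Stopping times are almost surely finite. An $e$-process is a nonnegative adapted process with expectation at most one at every stopping time, under each distribution in the relevant null.

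A candidate-family process $\C$ consists of nonempty families $\C_t\subseteq2^{I_t}$ with $\{R\in\C_t\}\in\F_t$. Put
\[
\FDP_S(R)=\frac{|S\cap R|}{|R|\vee1},\qquad
L_t^S=\max_{R\in\C_t}\FDP_S(R),\qquad
\overline L_t^S=\max_{u\le t}L_u^S .
\]
The process controls \emph{stopped FDR} if $\E_P[L_\tau^{\calN(P)}]\le\alpha$ for all $P$ and $\tau$. It controls \emph{SupFDR} if $\E_P[\sup_tL_t^{\calN(P)}]\le\alpha$ for all $P$. Both guarantees are simultaneous over the candidate sets.

A \emph{collection} $\mathbf E$ contains an $H_S$-$e$-process $E^S$ for each nonempty finite $S$. It is \emph{coherent} if $E_t^{S\cap I_t}\le E_t^S$ whenever $S\cap I_t\ne\varnothing$. It is \emph{time-monotone} if each $E^S$ has nondecreasing paths. Its closure is
\[
\Rfam_{\alpha,t}(\mathbf E)=\{R\subseteq I_t:\FDP_S(R)\le\alpha E_t^S\text{ for all nonempty }S\subseteq I_t\}.
\]
Inclusions between processes are meant at every time and outcome.

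\subsection{Inputs and rules}

We now describe procedures that use only the arrivals and the coordinate $e$-processes. A \emph{schedule} is a sequence $\varnothing=I_0\subseteq I_1\subseteq\cdots$ of finite subsets of $\Iuniv$. Hypotheses present from the start belong to $I_1$. Fix a nonempty set $\Sch$ of permitted schedules. A singleton gives deterministic arrivals, and the set of all schedules leaves arrivals unrestricted.

\begin{definition}[Input]\label{def:input}
An \emph{input} is a filtered probability space with random sets $N_t\subseteq I_t$ and adapted $[0,\infty)$-valued processes $M_i$ such that:
\begin{enumerate}
\item[(i)] each initial segment of $(I_t)$ is an initial segment of a member of $\Sch$, and $N_t\cap I_{t-1}=N_{t-1}$;
\item[(ii)] $(I_t,N_t)$ is $\F_{t-1}$-measurable for $t\ge1$, and $M_{i,t}=1$ whenever $i\notin I_t$;
\item[(iii)] for each $i$, the process $\widetilde M_{i,t}=1+\one\{i\in N_t\}(M_{i,t}-1)$ is an $e$-process.
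\end{enumerate}
The input is \emph{fixed-null} if $N_t=N\cap I_t$ for a deterministic set $N\subseteq\Iuniv$.
\end{definition}

Here $N_t$ is the set of active true nulls, which the analyst does not observe. For a fixed-null input, (iii) says that $M_i$ is an $e$-process for each $i\in N$. With a deterministic schedule, this is the setting of \citet[Section~4]{deHeide2026}, including her convention that dormant evidence equals one.

General inputs cover hypotheses formulated from earlier data. For example, (iii) holds if each update multiplies $M_i$ by a nonnegative factor whose conditional mean is at most one on $\{i\in N_t\}$. Dependence between coordinates is unrestricted.

A \emph{history} is $h_t=(I_u,x_u)_{1\le u\le t}$, where the sets are permitted by $\Sch$ and $x_u\in[0,\infty)^{I_u}$ records the evidence. We put $x_{i,u}=1$ for $i\notin I_u$, so $x_0=\one$. The histories form a countable disjoint union of orthants, hence a Polish space.

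A \emph{rule} is a Borel map $h_t\mapsto\C_t(h_t)$ to the nonempty subfamilies of $2^{I_t}$. On an input, the two criteria read $\E[L_\tau^{N_\tau}]\le\alpha$ and $\E[\sup_tL_t^{N_t}]\le\alpha$. Given a criterion and a class of inputs, a rule is \emph{valid} if it meets the criterion on every input in the class. A valid rule is \emph{admissible} if no other valid rule contains it.

\subsection{Portfolios and reserves}

\begin{definition}[Portfolio]\label{def:portfolio}
Let $S$ be finite. A \emph{portfolio on $S$} consists of cash $c_t\ge0$ and holdings $b_{i,t}\ge0$, $t\ge1$. These are Borel functions of $(h_{t-1},I_t)$, with $b_{i,t}=0$ for $i\notin S\cap I_t$. Its \emph{value} is $V_0=1$ and $V_t=c_t+b_t\cdot x_t$. We require
\begin{equation}\label{eq:portfolio}
c_t+b_t\cdot x_{t-1}=V_{t-1},\qquad b_{i,t}\le b_{i,t-1}\quad(i\in I_{t-1}).
\end{equation}
A \emph{reserve} is a Borel function $D_t(h_t)\ge0$ that is nondecreasing along every history and satisfies $D_t\le c_{t+1}$ for every permitted $I_{t+1}$.
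\end{definition}

The first condition in \eqref{eq:portfolio} makes trading self-financing, and implies $D_t\le V_t$. The second allows purchases only on arrival. To see why it is needed, note that the deterministic sequence $1,\frac12,1,1,\dots$ is an $e$-process. Buying it at price $\frac12$ would double the capital with certainty.

A \emph{portfolio system} assigns a portfolio and a reserve to each finite $S\subseteq\Iuniv$. It is \emph{projective} if $(c_t^S,b_t^S,D_t^S)$ depends on $S$ only through $S\cap I_t$. For $\mathbf G=\mathbf V$ or $\mathbf G=\mathbf D$, define the \emph{portfolio closure}
\[
\Rfam^*_{\alpha,t}(\mathbf G)=\{R\subseteq I_t:\FDP_S(R)\le\alpha G_t^S\text{ for all finite }S\subseteq\Iuniv\}.
\]
This is the ordinary closure of the certificates $\inf\{G_t^{S'}:S'\cap I_t=S\cap I_t\}$. These are coherent, and they are time-monotone when $\mathbf G=\mathbf D$. For a projective system, $\Rfam^*_\alpha=\Rfam_\alpha$.

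\section{Dynamic \texorpdfstring{$e$}{e}-closure principles}\label{sec:principles}

\subsection{Localization over indices}

\citet{deHeide2026} compares the active true nulls with those active at a fixed later time. Under random arrivals, that set is random too. We use the deterministic sets $\calN(P)\cap[n]$ instead. This extends her Theorems~3.6, 3.7, 3.10 and~3.11.

\begin{theorem}[Dynamic $e$-closure for adapted arrivals]\label{thm:adapted}
In any model, and for any adapted active sets, $\C$ controls stopped FDR if and only if $\C\subseteq\Rfam_\alpha(\mathbf E)$ for a coherent collection $\mathbf E$. It controls SupFDR if and only if this holds for a coherent, time-monotone collection. The closure families of such a collection increase with time.
\end{theorem}

\proofidea
Coherence gives $L_t^S\le\alpha E_t^S$ for each fixed finite $S$, whether or not its members have arrived. Let $S$ increase to $\calN(P)$. See Appendix~\ref{app:adapted}.

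\begin{remark}[Countability is needed]
Take a true null for each point of $[0,1]$. Let $U$ be uniform and $\F_0$-measurable, and put $I_t=\{U\}$ and $E_t^S=\alpha^{-1}\one\{U\in S\}$. This collection is coherent and time-monotone, and each $E^S$ vanishes almost surely. Yet its closure always contains $\{U\}$. Hypotheses chosen from a continuum are handled instead by part~(b) of the next theorem.
\end{remark}

\subsection{Necessary-and-sufficient characterization by portfolios}

Many rules know a hypothesis only by its position in the order of arrival. Suppose that every schedule in $\Sch$ has the form $I_t=[n_t]$. Take a fixed-null input on $\N$ with any predictable active sets of the permitted sizes, and number its hypotheses in order of arrival, breaking ties by label. We call the result a \emph{renumbered input}.

\begin{theorem}[Explicit dynamic $e$-closure principle]\label{thm:main}
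Let $\C$ be a rule.
\begin{enumerate}
\item[(a)] $\C$ controls stopped FDR on all fixed-null inputs if and only if $\C\subseteq\Rfam^*_\alpha(\mathbf V)$ for some portfolio system. It controls SupFDR on these inputs if and only if $\C\subseteq\Rfam^*_\alpha(\mathbf D)$ for some portfolio system.
\item[(b)] $\C$ controls stopped FDR on all inputs if and only if $\C\subseteq\Rfam_\alpha(\mathbf V)$ for some projective portfolio system. It controls SupFDR on all inputs if and only if $\C\subseteq\Rfam_\alpha(\mathbf D)$ for some projective portfolio system.
\item[(c)] If every permitted schedule has the form $I_t=[n_t]$, the conditions in~(b) are also necessary and sufficient for control on all renumbered inputs.
\end{enumerate}
\end{theorem}

\proofidea
Theorem~\ref{thm:domination} below dominates the normalized loss by a portfolio. For~(a), we apply it separately to each $S$. For~(b), we apply it once, revealing the status of each hypothesis to the portfolio on arrival. A running loss remains due even if all evidence next falls to zero, so it must be covered by cash. See Appendix~\ref{app:main}.

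Part~(c) shows that projective certificates lose nothing when arrivals are adaptive and labels are ignored. The classes in~(a) and~(b) do differ.

\begin{example}[Fixed and data-dependent nulls]
Let $I_1=\{1\}$ and $I_t=\{1,2\}$ for $t\ge2$. At time two, report closed eBH, the closure of the arithmetic means. At other times, report only $\varnothing$. This rule is valid on fixed-null inputs.

Now let $M_1$ move at time one to $1/\alpha$ with probability $\alpha$ and to $0$ otherwise, and stay there. In the first case, let hypothesis~2 be false, with evidence $1/\alpha$. In the second, let it be true, with evidence $2/\alpha$ with probability $\alpha/2$ and $0$ otherwise. The FDR at time two is $\alpha+(1-\alpha)\alpha/2>\alpha$.
\end{example}

\begin{corollary}[Complete classes]\label{cor:complete}
In each case of Theorem~\ref{thm:main}, every admissible rule equals a portfolio closure of the stated type. Moreover, let $Q$ be any probability measure on histories. Every valid rule is contained in such a closure that no valid rule enlarges on a set of positive $Q$-measure.
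\end{corollary}

\begin{proof}
The first claim is immediate. For the second, put $\Phi(\C)=\int2^{-|I_t|}|\C_t(h_t)|\,dQ\le1$. Start from the given rule $\C^1$. Choose a valid $\C^{n+1}\supseteq\C^n$ with $\Phi(\C^{n+1})$ within $1/n$ of the supremum over valid enlargements of $\C^n$. The union is valid by monotone convergence, so it lies in a portfolio closure $\C^*$. A valid $\C'\supseteq\C^*$ satisfies $\Phi(\C')\le\Phi(\C^*)+1/n$ for every $n$. Hence $\C'=\C^*$ almost everywhere.
\end{proof}

\subsection{Beyond FDP}

Theorem~\ref{thm:main} holds for every loss $f_S(R)\in[0,\infty)$, with $f_{S\cap I_t}(R)$ in place of $\FDP_S(R)$ and the constraint for $S=\varnothing$ retained. The only change in the proof is the limit $S\uparrow N$ in part~(a). Since $S\cap I_t$ eventually equals $N_t$, Fatou's lemma replaces monotone convergence. The loss need not be bounded, monotone or local.

\section{Admissible history-dependent \texorpdfstring{$e$}{e}-process mergers}\label{sec:mergers}

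\subsection{Domination by portfolios}

A \emph{design} is a nonempty set $\Des$ of sequences $(I_t,N_t)_{t\ge0}$, where $(I_t)$ is a permitted schedule, $N_t\subseteq I_t$, and $N_t\cap I_{t-1}=N_{t-1}$. A \emph{$\Des$-input} is an input in which every initial segment of $(I_t,N_t)$ is an initial segment of a member of $\Des$. A \emph{marked history} $g_t=(I_u,N_u,x_u)_{1\le u\le t}$ records such a segment along with the evidence. A \emph{marked portfolio} is as in Definition~\ref{def:portfolio}, except that $c_t$ and $b_t$ are functions of $(g_{t-1},I_t,N_t)$ and $b_t$ vanishes outside $N_t$.

\begin{theorem}[Portfolio domination]\label{thm:domination}
Let $F_t(g_t)\in[0,\infty)$, $t\ge0$, be Borel. The following are equivalent:
\begin{enumerate}
\item[(i)] $F$ is an $e$-process on every $\Des$-input;
\item[(ii)] $F$ is an $e$-process on every $\Des$-input with a finite sample space;
\item[(iii)] some marked portfolio satisfies $F_t\le V_t$ at every marked history.
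\end{enumerate}
If $F$ is nondecreasing along histories, it is a reserve of every portfolio as in~(iii).
\end{theorem}

\proofidea
The current value of an $e$-process does not bound its future expectations. We therefore track pairs $(y,v)$ attainable by continuing a history. Here $y_i$ bounds all stopped expectations of coordinate $i$, and $v$ is a stopped expectation of $F$. Prefixing an observation $x$ changes $y$ to $x\vee y$. A separating hyperplane gives the next holdings, and the form of this maximum forces them to be no larger than the present ones. See Appendix~\ref{app:domination}.

\subsection{Admissibility}

Take the design with $N_t=I_t$ and $(I_t)\in\Sch$. A \emph{merger} is a function $F$ satisfying Theorem~\ref{thm:domination}(i). It is \emph{admissible} if no other merger is at least as large at every history. A portfolio \emph{never sells at price zero} if $x_{i,t}=0$ implies $b_{i,t+1}=b_{i,t}$.

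\begin{theorem}[All admissible mergers]\label{thm:mergers}
The admissible mergers are exactly the values of marked portfolios that never sell at price zero. Every merger is dominated by one of them.
\end{theorem}

\proofidea
Keeping units that would have been sold for nothing can only raise the value. Once this is done, a dominating portfolio must hold at least as much of everything at the same cost, so it is the same portfolio. See Appendix~\ref{app:mergers}.

For a fixed family, with $I_t=S$ for all $t\ge1$, the admissible mergers are thus
\begin{equation}\label{eq:fixed}
F_t=\lambda_0+\sum_{i\in S}\lambda_i\Bigl[\sum_{1\le u<t}\pi_{i,u}x_{i,u}+\Bigl(1-\sum_{1\le u<t}\pi_{i,u}\Bigr)x_{i,t}\Bigr].
\end{equation}
Here $\lambda$ is a probability vector. The fractions $\pi_{i,u}\ge0$ are Borel functions of $h_u$, satisfy $\sum_u\pi_{i,u}\le1$, and vanish when $x_{i,u}=0$.

\subsection{Cross-horizon rigidity without the pointwise assumption}

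The next result extends \citet[Theorem~4.8]{deHeide2026} and her corollary on symmetry.

\begin{corollary}[Rigidity]\label{cor:rigidity}
For each nonempty finite $S\subseteq\Iuniv$, let $F^S$ be an admissible merger for the fixed family $S$. Suppose that $F^B(x)\le F^S(x,\one)$ for all nonempty $B\subseteq S$ and all paths $x$, where $\one$ denotes constant paths on $S\setminus B$. Then equality holds. There are weights $w_i\ge0$ with $\sum_iw_i\le1$ such that every $F^S$ has the form \eqref{eq:fixed} with $\lambda_i=w_i$ for $i\in S$. If $\Iuniv$ is infinite and every $F^S$ is symmetric, then $F^S\equiv1$.
\end{corollary}

\begin{proof}
The constant one is an $e$-process, so $F^S(\cdot,\one)$ is a merger for $B$. It dominates the admissible $F^B$ and hence equals it. Taking $B=\{i\}$ at time one shows that $\lambda_i$ does not depend on $S$. Every finite sum of these weights is at most one. Symmetry makes the weights equal, and therefore zero when $\Iuniv$ is infinite.
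\end{proof}

\section{Admissible dynamic closures}\label{sec:admissible}

Consider the buy-and-hold certificates
\[
E_t^S=c^S+\sum_{i\in S}w_i^Sx_{i,t},\qquad c^S=1-\sum_{i\in S}w_i^S,
\]
in three settings.
\begin{enumerate}
\item[(W1)] $\Iuniv=I_t=[m]$ for $t\ge1$, and $w_i^S=w_i/\sum_{j\in S}w_j$ with $w_i>0$. Equal weights give stopped closed eBH \citep[Corollary~6.1]{deHeide2026}.
\item[(W2)] $\Iuniv=\N$, every permitted schedule has $I_t=[n_t]$ with $n_t\to\infty$, and $w_i^S=w_i>0$ with $\sum_iw_i\le1$. This gives the globally weighted closure \citep[Corollary~4.10]{deHeide2026}.
\item[(W3)] The schedules are as in (W2), and $w_i^S=\gamma_{|S\cap[i]|}$ for a positive nonincreasing sequence with $\sum_k\gamma_k\le1$. These weights are taken from \citet{XuFischerRamdas2026}.
\end{enumerate}
The cash that no future purchase can use is
\[
d_t^S=\inf\{c^{S'}:S'\text{ finite},\ S'\cap I_t=S\cap I_t\}.
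\]
For nonempty $S\subseteq I_t$, it equals $0$ in (W1), $1-\sum_{i\in S}w_i-\sum_{i\notin I_t}w_i$ in (W2), and $1-\sum_k\gamma_k$ in (W3). Define
\[
(\widehat E_t^S,\widehat D_t^S)=
\begin{cases}
(1/\alpha,1/\alpha),&\max_{u\le t}E_u^S\ge1/\alpha,\\
(E_t^S,d_t^S),&\text{otherwise}.
\end{cases}
\]
Retaining a threshold crossing is a standard device, used for familywise error by \citet{HartogLei2025}, among others. The content of the next theorem is that no further improvement is possible.

\begin{theorem}[Admissible closures]\label{thm:admissible}
In each of (W1)--(W3):
\begin{enumerate}
\item[(a)] $\Rfam_\alpha(\widehat{\mathbf E})$ controls stopped FDR on all inputs and strictly contains $\Rfam_\alpha(\mathbf E)$. It contains every rule $\C\supseteq\Rfam_\alpha(\mathbf E)$ that controls stopped FDR on fixed-null inputs. It is therefore the unique admissible enlargement of $\Rfam_\alpha(\mathbf E)$.
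\item[(b)] $\Rfam_\alpha(\widehat{\mathbf D})$ controls SupFDR on all inputs, and no strictly larger rule controls SupFDR even on fixed-null inputs.
\end{enumerate}
\end{theorem}

\proofidea
For validity, sell everything when the value reaches $1/\alpha$. For maximality, we build an input that follows a given history with positive probability and on which the closure already spends almost all of $\alpha$. This is a dynamic counterpart of the three-point construction of \citet[Theorem~4.1]{SunWang2026}. See Appendix~\ref{app:admissible}.

\section{A construction without a global weight budget}\label{sec:reinvest}

By Corollary~\ref{cor:rigidity}, history dependence alone does not remove the summable weight budget. Reinvestment on arrival does. Let $I_t=[n_t]$, and let $a_i\le\infty$ be the arrival time of hypothesis $i$. Fix an integer $\kappa\ge1$, a bound $K\ge1$ and $\varepsilon\in(0,1)$. Put
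\[
X_{i,t}=K\wedge x_{i,\,t\wedge(a_{i+\kappa}-1)},\qquad
r_0=\frac{4K\kappa}{\alpha\varepsilon^2}\log\frac1{\alpha\varepsilon}.
\]
Thus hypothesis $i$ is followed until hypothesis $i+\kappa$ takes its place.

\begin{proposition}[Closed eBH on the active family]\label{prop:reinvest}
Let $\C_t$ consist of $\varnothing$ and the sets $R\subseteq I_t$ with $|R|\ge r_0$ and
\[
\FDP_S(R)\le\frac{(1-\varepsilon)^2\alpha}{|S|}\sum_{i\in S}X_{i,t}\qquad\text{for all nonempty }S\subseteq I_t.
\]
Then $\C$ controls SupFDR at level $\alpha$ on all inputs.
\end{proposition}

\proofidea
Reserve $1-\varepsilon$ and compound the rest in $\kappa$ separate accounts. See Appendix~\ref{app:reinvest}. Products of sequential $e$-values serve as intersection tests in \citet{FischerRamdas2024}, and the route to SupFDR through uniform FDP bounds appears in \citet{XuRamdas2022}.

To compare, suppose that all evidence is at most $K$. In (W2), choose $n$ with $\alpha K\sum_{i>n}w_i\le(1-\alpha)/2$. For a nonempty certified set $R$, the constraint for $S=R\setminus[n]$ gives $1-n/|R|\le(1+\alpha)/2$. Hence $|R|\le2n/(1-\alpha)$, however long the experiment runs.

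Now suppose also that $R=\{i\in I_t:X_{i,t}=K\}$ has at least $\pi n_t$ members, where $(1-\varepsilon)^2\alpha\pi K\ge1$. The mean of $X$ over $S$ is at least $K|S\cap R|/n_t$. Proposition~\ref{prop:reinvest} therefore certifies all of $R$ once $\pi n_t\ge r_0$.

\section{Discussion}

A rule based on arbitrarily dependent $e$-processes is determined, up to enlargement, by what each intersection buys on arrival and when it sells. Stopped FDR may be charged against the value of the resulting portfolio. SupFDR may be charged only against cash that is never spent again.

\subsection{Limitations}

The portfolio results assume predictable arrivals, validity in a common filtration, and dormant evidence equal to one. Together these make a new coordinate valid conditionally on the information available before its arrival. Streams of merely marginally valid $e$-values, as in \citet{XuFischerRamdas2026}, are covered by Theorem~\ref{thm:adapted} but need not be inputs.

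We characterize all valid rules and all admissible mergers, but not all admissible rules. For a general rule, Corollary~\ref{cor:complete} gives an enlargement that is admissible only up to the null sets of a chosen measure. The dominating portfolio is not computed, and the closures in Theorem~\ref{thm:admissible} have exponentially many constraints.

\subsection{Future work}

It remains open whether every valid rule has an exactly admissible Borel enlargement. Another problem is to choose purchases and sales for a given alternative. By Theorem~\ref{thm:main}, restricting that optimization to portfolios loses no power.

\appendix
\section{Complete proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:adapted}: Adapted arrivals}\label{app:adapted}

\begin{proof}
Suppose that $\C\subseteq\Rfam_\alpha(\mathbf E)$ with $\mathbf E$ coherent. For nonempty finite $S$,
\begin{equation}\label{eq:lossbound}
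L_t^S\le\alpha E_t^S.
\end{equation}
Indeed, the left side is zero if $S\cap I_t=\varnothing$. Otherwise $L_t^S=L_t^{S\cap I_t}\le\alpha E_t^{S\cap I_t}\le\alpha E_t^S$.

Fix $P$ with $\calN(P)\ne\varnothing$, the other case being trivial. The set $S_n=\calN(P)\cap[n]$ is deterministic, is nonempty for large $n$, and satisfies $P\in H_{S_n}$. Thus $\E_P[L_\tau^{S_n}]\le\alpha$, while $L_\tau^{S_n}\uparrow L_\tau^{\calN(P)}$. If $\mathbf E$ is time-monotone, then $\overline L_n^{S_n}\le\alpha E_n^{S_n}$, while $\overline L_n^{S_n}\uparrow\sup_tL_t^{\calN(P)}$. Monotone convergence gives both guarantees. In the time-monotone case, \eqref{eq:lossbound} applied to the closure itself shows that a set certified at time $t$ meets every later constraint.

The converse uses the certificates of \citet{deHeide2026}, namely $L^S/\alpha$ and $\overline L^S/\alpha$. Both are adapted and nondecreasing in $S$, hence coherent, and the second is time-monotone. For $P\in H_S$ we have $S\subseteq\calN(P)$, so the respective guarantee makes them $e$-processes. Their closures contain $\C$ by definition.
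\end{proof}

\subsection{A Borel selection lemma}

Analytic subsets of Polish spaces are stable under countable unions, intersections, products, and Borel images and preimages. Lusin's theorem states that two disjoint analytic sets can be separated by a Borel set. For these facts see \citet[Section~14]{Kechris1995}. The following lemma is a variant of the selection results of \citet{Clerico2024,Clerico2026a}.

\begin{lemma}\label{lem:selection}
Let $\Xi$ be Polish, $r:\Xi\to[0,\infty)^d$ Borel, and $A\subseteq\Xi\times\mathbb R^d\times\mathbb R$ analytic. Suppose that
\[
\Gamma(\xi)=\{\beta:0\le\beta\le r(\xi),\ p\cdot\beta\ge q\text{ whenever }(\xi,p,q)\in A\}
\]
is nonempty for every $\xi$. Then there is a Borel map with $\beta(\xi)\in\Gamma(\xi)$ for every $\xi$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. The set $\Gamma(\xi)$ is compact and convex, so its first coordinates form an interval $[l(\xi),u(\xi)]$. By compactness, $l(\xi)>s$ exactly when finitely many of the constraints have no common solution in $\{0\le\beta\le r(\xi),\ \beta_1\le s\}$. For a fixed number of constraints, this is an open condition on their coefficients and on $r(\xi)$. Hence $\{l>s\}$ is analytic, and likewise $\{u<s\}$.

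These two sets are disjoint. For rational $s$, choose a Borel set $B_s$ that contains the first and misses the second. Then $f(\xi)=\sup\{s\in\mathbb Q:\xi\in B_s\}$ is Borel and $l\le f\le u$. Substituting $\beta_1=f(\xi)$ leaves a solvable system in $d-1$ variables. Its constraint set is a Borel image of $A$, so the induction hypothesis applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:domination}: Portfolio domination}\label{app:domination}

\begin{proof}[Proof that (iii) implies (i)]
On a $\Des$-input, \eqref{eq:portfolio} gives
\[
V_t=1+\sum_i\sum_{u=1}^tb_{i,u}(\widetilde M_{i,u}-\widetilde M_{i,u-1}).
\]
Given a stopping time $\tau$, an integer $m$ and $s\ge0$, define
\begin{align*}
\sigma_m&=m\wedge\tau\wedge\inf\{u\ge0:N_{u+1}\not\subseteq[m]\text{ or }b_{i,u+1}>m\text{ for some }i\},\\
\rho_{i,s}&=\sigma_m\wedge\inf\{u\ge0:i\in N_{u+1},\ b_{i,u+1}\le s\}.
\end{align*}
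These are stopping times, because $N$ and $b$ are predictable. Until $i$ enters $N_u$, the process $\widetilde M_i$ equals one. From then on, $b_i$ does not increase. Hence
\[
\sum_{u=1}^{\sigma_m}\one\{b_{i,u}>s\}(\widetilde M_{i,u}-\widetilde M_{i,u-1})=\widetilde M_{i,\rho_{i,s}}-1.
\]
Integrating over $s$ gives
\[
V_{\sigma_m}=1+\sum_{i\in\Iuniv\cap[m]}\int_0^m(\widetilde M_{i,\rho_{i,s}}-1)\,ds.
\]
By Tonelli's theorem and Definition~\ref{def:input}(iii), $\E[V_{\sigma_m}]\le1$. Almost surely, $\sigma_m=\tau$ for all large $m$. Fatou's lemma gives $\E[F_\tau]\le\E[V_\tau]\le1$.
\end{proof}

Clearly (i) implies (ii).

\begin{proof}[Proof that (ii) implies (iii)]
Stopping at zero gives $F_0\le1$. A \emph{node} at time $t\ge1$ is a triple $\nu=(g_{t-1},I,N)$ permitted by $\Des$. For $x\in[0,\infty)^I$, write $F(\nu,x)$ for the value of $F_t$ when $x_t=x$. A \emph{child of $\nu$ through $x$} is a node $\nu'=((\nu,x),I',N')$. For a child, put $J=N'\setminus N$. A set used as a subscript restricts a vector to that set.

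\emph{Step 1: attainable pairs.} Define subsets of $[0,\infty)^N\times[0,\infty)$, for all nodes simultaneously. Start with
\[
\K_0(\nu)=\{(x_N,F(\nu,x)):x\in[0,\infty)^I\}.
\]
Let $\K_{n+1}(\nu)$ consist of
\begin{itemize}
\item all convex combinations of two points of $\K_n(\nu)$;
\item all points $(x_N\vee y_N,v)$, where $\nu'$ is a child through $x$, $(y,v)\in\K_n(\nu')$, and $y_J\le\one$.
\end{itemize}
These sets increase with $n$, and their union $\K(\nu)$ is convex. The graph of $\K_0$ is analytic because $F$ is Borel. Each step uses only products, intersections with Borel sets, continuous images and countable unions. So the graph of $\K$ is analytic.

\emph{Step 2: realizing the pairs.} Let $\nu$ be a node at time $t$ and $(y,v)\in\K(\nu)$. We claim that $\nu$ has a random continuation on a finite filtered space, indexed by the times from $t$ on, with three properties:
\begin{itemize}
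\item it respects $\Des$ and Definition~\ref{def:input}(ii);
\item $\E[F_\tau]=v$ for some stopping time $\tau\ge t$;
\item for every stopping time $\sigma\ge t$, we have $\E[\widetilde M_{i,\sigma}]\le y_i$ if $i\in N$, and $\E[\widetilde M_{i,\sigma}]\le1$ otherwise.
\end{itemize}
We use induction on $n$. For $\K_0$, keep the evidence at $x$, padded by ones, follow any member of $\Des$ that extends $\nu$, and take $\tau=t$. For a convex combination, choose between the two continuations by a coin revealed at time $t$.

For a point obtained from a child, precede the child's continuation by the deterministic evidence $x$, with a trivial $\sigma$-field at time $t$. A stopping time then equals $t$ everywhere or exceeds $t$ everywhere. This gives the bound $x_i\vee y_i$ for $i\in N$. It gives the bound one for all other $i$, using $y_J\le\one$. The claim follows.

If $t=1$ and $y\le\one$, adding a trivial $\F_0$ produces a $\Des$-input. By~(ii),
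\begin{equation}\label{eq:root}
(y,v)\in\K(\nu),\quad y\le\one\quad\Longrightarrow\quad v\le1\qquad\text{for nodes at time one}.
\end{equation}

\emph{Step 3: one trade.} We construct the position $(c,b)$ at each node $\nu$, by induction on time, so that
\begin{equation}\label{eq:cover}
v\le c+b\cdot y\qquad\text{for all }(y,v)\in\K(\nu).
\end{equation}
Applied to $\K_0(\nu)$, this gives $F_t\le V_t$.

Suppose that \eqref{eq:cover} holds at $\nu$. Let $\nu'$ be a child through $x$, and put $V=c+b\cdot x_N$ and $\bar x=(x_N,\one_J)$. For $(y,v)\in\K(\nu')$ and $z\in[0,\infty)^N$,
\begin{equation}\label{eq:implication}
y_N\le x_N+z,\quad y_J\le\one\quad\Longrightarrow\quad v\le V+b\cdot z,
\end{equation}
because $(x_N\vee y_N,v)\in\K(\nu)$. For a node $\nu'$ at time one, \eqref{eq:root} is the same implication with $N=\varnothing$ and $V=1$. The argument below therefore also starts the induction.

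By \eqref{eq:implication}, the convex set
\[
\bigl\{(y_N-x_N-z,\ y_J-\one,\ V+b\cdot z-v):(y,v)\in\K(\nu'),\ z\ge0\bigr\}
\]
misses the open negative orthant. Hence some nonzero $(\beta,\beta_0)\in[0,\infty)^{N'}\times[0,\infty)$ has nonnegative inner product with all its points. Take $(y,v)=(0,F(\nu',0))$ and $z=\one$. All coordinates but the last are then negative, so $\beta_0>0$. Normalizing to $\beta_0=1$ gives
\[
v\le V+\beta\cdot(y-\bar x)+(b-\beta_N)\cdot z\qquad\text{for all }(y,v)\in\K(\nu'),\ z\ge0.
\]
Letting each $z_i\to\infty$ shows that $\beta_N\le b$. Taking $z=0$ gives
\begin{equation}\label{eq:system}
\beta\cdot(y-\bar x)\ge v-V\qquad\text{for all }(y,v)\in\K(\nu').
\end{equation}

Now let $\beta\ge0$ be any solution of \eqref{eq:system} with $\beta_N\le b$. The point $(0,F(\nu',0))$ shows that $c'=V-\beta\cdot\bar x\ge0$. In particular, $\beta_J\le V\one$. The position $(c',\beta)$ satisfies \eqref{eq:portfolio}, and it satisfies \eqref{eq:cover} at $\nu'$.

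\emph{Step 4: measurability.} Restrict attention to nodes $\nu'$ with a given segment of active and null sets. There are countably many such segments. By induction, $b$ and $V$ are Borel in $\nu'$. By Step~1, the constraints \eqref{eq:system} then form an analytic set. By Step~3, they have a solution with $0\le\beta\le(b,V\one_J)$. Lemma~\ref{lem:selection} supplies a Borel solution, which completes the induction.
\end{proof}

Finally, let $F\le V$ be nondecreasing along histories. Evaluating at $x_{t+1}=0$ gives $F_t\le F_{t+1}\le V_{t+1}=c_{t+1}$. So $F$ is a reserve.

\subsection{Proof of Theorem~\ref{thm:main}: Explicit closure principle}\label{app:main}

\begin{proof}
(a) For finite $S$, let $\Des_S$ consist of the sequences $(I_t,S\cap I_t)$ with $(I_t)\in\Sch$. Its inputs are the fixed-null inputs with null set $S$, and its marked portfolios are the portfolios on $S$.

If $\C$ controls stopped FDR, then $F=L^S/\alpha$ satisfies Theorem~\ref{thm:domination}(i). Thus $L^S\le\alpha V^S$ for a portfolio on $S$, to which we give reserve zero. If $\C$ controls SupFDR, the theorem applies to $F=\overline L^S/\alpha$ and makes this function a reserve $D^S$. Doing this for every $S$ gives the required inclusions.

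Conversely, take a fixed-null input with null set $N$. For finite $S\subseteq N$, replacing $N$ by $S$ gives a $\Des_S$-input. Hence $V^S$ and $D^S\le V^S$ are $e$-processes. The assumed inclusion gives $L_t^S\le\alpha V_t^S$, respectively $\overline L_t^S\le\alpha D_t^S$. Take $S=N\cap[n]$ and apply monotone convergence as in Appendix~\ref{app:adapted}.

(b) Let $\Des$ contain every marking of every permitted schedule, so that all inputs are $\Des$-inputs. Since $N_u=N_t\cap I_u$ for $u\le t$, a marked history is just a pair $(h_t,N_t)$ with $N_t\subseteq I_t$. Substituting $N_t=S\cap I_t$ turns a marked portfolio with a reserve into a projective system. Substituting $S=N_t$ at time $t$ reverses this. Both substitutions preserve \eqref{eq:portfolio} and the reserve conditions.

For necessity, apply Theorem~\ref{thm:domination} to $F_t=L_t^{N_t}/\alpha$, respectively $F_t=\max_{u\le t}L_u^{N_u}/\alpha$. For sufficiency, the same theorem shows that $V_t^{N_t}$ is an $e$-process on every input. In the first case, $L_\tau^{N_\tau}\le\alpha V_\tau^{N_\tau}$. In the second,
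\[
\max_{u\le t}L_u^{N_u}\le\alpha D_t^{N_t}\le\alpha V_t^{N_t},
\]
and we take expectations and let $t\to\infty$.

(c) We show that the renumbered inputs are exactly the inputs. After renumbering, the active and null sets remain predictable. In terms of the original input, $\widetilde M_k$ is the value of the following marked portfolio: keep one unit of cash until the $k$th arrival, buy that coordinate if it is null, and hold it. By Theorem~\ref{thm:domination}, $\widetilde M_k$ is an $e$-process. So renumbering gives an input.

Conversely, given an input, label hypothesis $k$ on arrival by $2k$ if it is null and by $2k-1$ otherwise. Unused labels keep evidence one. The new active sets are predictable, and label $2k$ carries the $e$-process $\widetilde M_k$. This is a fixed-null input whose nulls are the even labels. Renumbering it returns the given input.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mergers}: Admissible mergers}\label{app:mergers}

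\begin{proof}
By Theorem~\ref{thm:domination}, every merger is dominated by the value of a portfolio $(c,b)$. Keep $c$ and put
\[
b^\circ_{i,t}=b_{i,t}+\sum_{1\le u<t}(b_{i,u}-b_{i,u+1})\one\{x_{i,u}=0\}.
\]
This cancels the sales at price zero and leaves all other trades unchanged. Thus $(c,b^\circ)$ is a portfolio that never sells at price zero, and its value is no smaller.

It remains to show that any portfolio $(c,b)$ that never sells at price zero has an admissible value. By Theorem~\ref{thm:domination}, it suffices to consider a portfolio $(c',b')$ with $V'\ge V$. Both values are affine in $x_t\in[0,\infty)^{I_t}$, so $c'_t\ge c_t$ and $b'_t\ge b_t$. Suppose that the portfolios agree before time $t$. Self-financing gives
\[
(c'_t-c_t)+(b'_t-b_t)\cdot x_{t-1}=0.
\]
Hence $c'_t=c_t$, and $b'_{i,t}=b_{i,t}$ whenever $x_{i,t-1}>0$. If $x_{i,t-1}=0$, then $i\in I_{t-1}$ and $b'_{i,t}\le b'_{i,t-1}=b_{i,t-1}=b_{i,t}$. By induction, the portfolios are equal.
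\end{proof}

\subsection{Proof of Theorem~\ref{thm:admissible}: Admissible closures}\label{app:admissible}

\begin{proof}
In all three settings,
\begin{equation}\label{eq:weights}
c^B\ge c^S,\qquad w_i^B\ge w_i^S>0\qquad(B\subseteq S,\ i\in B).
\end{equation}
It follows that $d_t^S$ is nonincreasing in $S$. By its definition, it is nondecreasing in $t$ and at most $c^{S\cap I_{t+1}}$. In (W2) and (W3), appending larger indices with evidence one does not change a certificate $E^S$.

\emph{Validity and strictness.} For each $S$, buy $w_i^S$ units of each $i\in S$ on arrival. When the value first reaches $1/\alpha$ or more, sell everything and stop trading. This system is projective, satisfies $V^S\wedge\alpha^{-1}=\widehat E^S$, and has reserve $\widehat D^S$. Theorem~\ref{thm:main}(b) gives both guarantees.

Since $\FDP\le1$, we have $\Rfam_\alpha(\mathbf E)\subseteq\Rfam_\alpha(\widehat{\mathbf E})$. Let all active evidence be sufficiently large at a time when $1\in I_t$, and zero at time $t+1$. Then $\{1\}$ belongs at time $t+1$ to the second closure only.

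\emph{Maximality.} In~(a), let $\C\supseteq\Rfam_\alpha(\mathbf E)$ and $\mathbf G=\widehat{\mathbf E}$. In~(b), let $\C\supseteq\Rfam_\alpha(\widehat{\mathbf D})$ and $\mathbf G=\widehat{\mathbf D}$. Suppose that $\C\not\subseteq\Rfam_\alpha(\mathbf G)$. Then there are a history $h=(I_u,x_u)_{u\le T}$, a set $R\in\C_T(h)$ and a nonempty $S\subseteq I_T$ with
\[
\delta:=\FDP_S(R)-\alpha G_T^S(h)>0.
\]
In particular, $E_u^S(h)<1/\alpha$ for all $u\le T$. Fix a permitted schedule extending that of $h$. We construct a fixed-null input with this schedule on which $\C$ fails.

\emph{Step 1: following $h$.} For nonempty finite $B$, put
\[
\ell_B(y)=c^B+\sum_{i\in B}w_i^By_i,\qquad
\Delta_B=\{y\in[0,\infty)^B:\ell_B(y)\le1/\alpha\}.
\]
This is a simplex. Its vertices are the origin and one point on each coordinate axis, where $\ell_B=1/\alpha$.

Let $y_0=\one$ and $y_T=(x_T)_S$. For $0<u<T$, obtain $y_u$ from $(x_u)_S$ by adding $\eta>0$ to the coordinates in $S\cap I_u$. For small $\eta$, the points $y_0,\dots,y_{T-1}$ are interior to $\Delta_S$. We can therefore fix $p\in(0,1)$ such that
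\[
z_u=\frac{y_{u-1}-py_u}{1-p}\in\Delta_S\qquad(1\le u\le T).
\]
Toss a coin with success probability $p$ at each time $u=1,\dots,T$. Let $A_u$ be the event that the first $u$ tosses succeed. Put $Y_u=y_u$ on $A_u$. If the first failure occurs at time $u$, let $Y$ equal $z_u$ from then until $T$. Then $Y$ is a nonnegative martingale starting at $\one$, and its inactive coordinates equal one.

\emph{Step 2: completing the input.} Fix $\varepsilon>0$ and put $d=d_T^S$. Choose a finite $S^+$ with $S^+\cap I_T=S$ and $d\le c^{S^+}\le d+\varepsilon$. Choose finite sets $Z\subseteq R_0$, with indices larger than all those in $I_T\cup S^+$, such that
\[
\alpha d-\varepsilon\le\FDP_Z(R_0)\le\alpha d.
\]
In (W1), take $S^+=S$ and $Z=R_0=\varnothing$. Fix $T'>T$ with $S^+\cup R_0\subseteq I_{T'}$.

Pad $Y$ by ones on $S^+\setminus S$, so that $\ell_{S^+}(Y_T)=\ell_S(Y_T)\le1/\alpha$. Keep $Y$ constant until $T'-1$. At time $T'$, move it to a random vertex of $\Delta_{S^+}$ with conditional mean $Y_T$, and leave it there. The filtration reveals the tosses and this move as they occur.

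Take the null set $N=S^+\cup Z$. For $u\le T$, let the evidence on $A_u$ be $x_u$. In all other cases, put $M_{i,u}=Y_{i,u}$ for $i\in S^+$, put $M_{i,T'}=\Lambda$ for $i\in I_{T'}\setminus N$, and set the remaining values to one. Choose $\Lambda$ so large that $E_{T'}^B\ge1/\alpha$ for every $B\subseteq I_{T'}$ not contained in $N$. We have $M_i\le Y_i$ for $i\in S^+$ and $M_i\equiv1$ for $i\in Z$. So this is a fixed-null input.

\emph{Step 3: the loss at time $T'$.} Put $\xi=\alpha\ell_{S^+}(Y_{T'})$. The martingale property gives $\E[\xi]=\alpha$ and $\E[\xi\mid A_T]=\alpha E_T^S(h)$. We claim that the loss of $\C$ satisfies
\begin{equation}\label{eq:tight}
L_{T'}^N\ge\xi-2\varepsilon.
\end{equation}
It suffices to find a set with at least this FDP in both $\Rfam_{\alpha,T'}(\mathbf E)$ and $\Rfam_{\alpha,T'}(\widehat{\mathbf D})$. By the choice of $\Lambda$, only constraints with $B\subseteq N$ need checking. For these, $E_{T'}^B=E_{T'}^{B\cap S^+}$.

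At the vertex on axis $i$, \eqref{eq:weights} gives $E_{T'}^B\ge1/\alpha$ whenever $i\in B$. So $\{i\}$ lies in both closures, and its FDP is $1=\xi$. At the origin,
\[
E_{T'}^B\ge c^{S^+}\ge d,\qquad \widehat D_{T'}^B\ge d_T^B\ge d_T^N=d.
\]
Since $\FDP_B(R_0)\le\FDP_Z(R_0)\le\alpha d$, the set $R_0$ lies in both closures. Its FDP is at least $\alpha d-\varepsilon$, while $\xi=\alpha c^{S^+}\le\alpha d+\varepsilon$. This proves \eqref{eq:tight}.

\emph{Step 4: the excess.} For~(a), stop at $T$ on $A_T$ and at $T'$ otherwise. On $A_T$ the loss is at least $\E[\xi\mid A_T]+\delta$. With \eqref{eq:tight}, the stopped FDR is at least $\alpha+p^T\delta-2\varepsilon$.

For~(b), recall that $\xi=1$ at every vertex other than the origin. Given $A_T$, the origin therefore has probability at least $q=1-\alpha E_T^S(h)>0$. When $A_T$ occurs and $Y_{T'}=0$, we have $L_T^N\ge\alpha d+\delta\ge\xi+\delta-\varepsilon$. With \eqref{eq:tight}, the SupFDR is at least $\alpha+p^Tq\delta-2\varepsilon$.

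The numbers $p$, $q$ and $\delta$ do not depend on $\varepsilon$. For small $\varepsilon$, both bounds exceed $\alpha$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reinvest}: Reinvestment}\label{app:reinvest}

\begin{proof}
Put $\lambda=\varepsilon/(2K)\le1/2$. For each $S$, keep $1-\varepsilon$ in cash and place $\varepsilon/\kappa$ in each of $\kappa$ accounts. Assign hypothesis $i$ to account $i\bmod\kappa$. When $i$ arrives, that account sells its holding and, if $i\in S$, spends a fraction $\lambda$ of its wealth on $i$. Simultaneous arrivals are processed in increasing order. This defines a projective system. By the inequality of arithmetic and geometric means, its value satisfies
\[
V_t^S\ge\varepsilon\prod_{i\in S}\bigl(1+\lambda(X_{i,t}-1)\bigr)^{1/\kappa}.
\]
Modify the system to sell everything and stop trading when the value first reaches $1/\alpha$ or more. It then has a reserve $D^S$ equal to $1-\varepsilon$ before that time and $1/\alpha$ from then on.

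By Theorem~\ref{thm:main}(b), it suffices to show that the unmodified value satisfies $V_t^S\ge1/\alpha$ whenever $R\in\C_t$, $S\subseteq I_t$ and $\FDP_S(R)>(1-\varepsilon)\alpha$. Let $\mu$ be the mean of $X_{i,t}$ over $S$. Then $\mu>1/(1-\varepsilon)$ and $|S|>(1-\varepsilon)\alpha|R|$. Hence $\mu-1\ge\varepsilon\mu$ and $|S|\mu\ge\alpha r_0$. The mean of $(X_{i,t}-1)^2$ over $S$ is at most $K\mu-2\mu+1\le K\mu$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
\[
\sum_{i\in S}\log\bigl(1+\lambda(X_{i,t}-1)\bigr)
\ge|S|\mu(\lambda\varepsilon-\lambda^2K)
\ge\frac{\alpha r_0\varepsilon^2}{4K}
=\kappa\log\frac1{\alpha\varepsilon}.
\]
Therefore $V_t^S\ge1/\alpha$.
\end{proof}

\end{document}
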